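# The Computational Cost of Measuring Quantum Labels One at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Caro's model of classification with classical instances and quantum labels, the proposed learners measure every label separately. Their optimality concerns the number of examples and places no bound on running time. We study what separate measurements cost when the learner must run in polynomial time.

For two known label states and constant confidence, we show that any learner with $m$ examples can be replaced by one that measures $O(m^2)$ labels separately and post-processes the outcomes on a quantum computer. If learning parity with noise (LPN) is hard for quantum computers at every constant noise rate, the exponent $2$ is optimal, already for one-qubit label states that depend on the problem size. If LPN is hard at an inverse-polynomial noise rate, no polynomial bound survives for a large constant number of labels: linear functions with slightly depolarized one-qubit labels are then learnable in polynomial time with joint measurements, but not with separate ones. The lower bounds apply to distribution-free learners that measure each label once, with an adaptively chosen and explicitly specified measurement.

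## 1. Introduction

A learner with quantum data can measure each example by itself and keep a classical record, or it can store the examples and measure them jointly. The second option requires a quantum memory, so one would like to know when it is worthwhile.

Caro [Car21] introduced a simple setting in which to ask this. Instances are classical, and each label is one of two known quantum states. His "semi-classical" strategies apply the Holevo–Helstrom measurement to every label and pass the outcomes to a classical learner. For agnostic learning with pure labels, he shows that joint measurements cannot improve the dependence of the sample complexity on VC-dimension, accuracy and confidence. He leaves open whether the computational complexity can be improved and whether other measurements can be justified.

We determine how far the principle of measuring labels separately extends to time-bounded learners. Under LPN assumptions, its worst-case price is quadratic for two labels and superpolynomial for a large constant number of labels.

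### 1.1. Main Results

A *single-copy* learner may see all instances in advance and choose its measurements adaptively, but it measures each label once and by itself (Definition 3.1). A *joint* learner is unrestricted. In this summary, the misclassification error and the failure probability are both $1/10$.

**Two labels cost at most a square.** For every pair of label states, one three-outcome measurement, applied to $O(m^2)$ examples, suffices to simulate $m$ quantum examples to small constant error (Theorem 4.1). This is unconditional, holds also for agnostic data, and preserves polynomial running time.

**The square is necessary.** Assume that LPN is hard at every constant noise rate. For every integer $D\ge3$ we give a realizable problem with two mixed qubit labels that a polynomial-time joint learner solves from $O(n^{D+1})$ examples. No polynomial-time single-copy learner solves it from $O(n^{2D-1})$ examples (Theorems 4.4 and 5.3). The ratio of the exponents tends to $2$. The labels depend on $n$, as they must (Remark 4.2).

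**More labels can cost more than any polynomial.** Assume that LPN is hard at some inverse-polynomial noise rate, and let $q=2^\ell$ be a large constant. We consider linear functions $\mathbb Z_q^N\to\mathbb Z_q$ whose values are encoded in the phase of one qubit. If the qubit is depolarized with probability $N^{-\ell-1}$, a polynomial-time joint learner exists and a polynomial-time single-copy learner does not. Without depolarization, the label set is fixed and the gap is an arbitrarily large polynomial as $q$ grows (Theorems 4.5 and 5.6).

The table lists the resulting numbers of examples. Its first column of bounds shows that all three gaps are computational.

| Qubit labels | Single-copy, unbounded time | Joint, polynomial time | Single-copy, polynomial time |
|---|---|---|---|
| two, mixed | $O(n^{D+1})$ | $O(n^{D+1})$ | $O(n^{2D+2})$, but not $O(n^{2D-1})$ |
| $q$, pure | $O(N)$ | $O(N^{\ell}\log N)$ | $N^{\Omega(q/\log q)}$ needed |
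| $q$, depolarized | $O(N)$ | $O(N^{\ell}\log N)$ | impossible |

### 1.2. Overview over the Proof Strategy

Two states lie on a line. For the simulation, we follow this line slightly beyond the set of states and write both labels as mixtures of the two endpoints. A measurement can occasionally reveal which endpoint was used, and the label can then be prepared again.

For the lower bounds, we cannot prepare the quantum examples from LPN samples, since our own joint learners would then break LPN. Instead, we construct a classical random variable from which the outcome of any one measurement on a label can be sampled. We then generate this variable from LPN samples.

In the multiclass case there is an obstacle. One measurement can exclude a label value with far more confidence than one LPN sample provides. We therefore let the label encode the Hamming weight of several parities, and apply linear changes of basis to the noise. A prescribed wrong weight can then be reached only if many noise bits flip at once.

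### 1.3. Related Work

Learning maps with classical input and quantum output is studied in [CL21, Car21, FQR24], with a focus on sample complexity. Separations between joint and single-copy learners such as [CCHL21, DM26] are information-theoretic and use systems of growing dimension. We know of no earlier computational separation with one-qubit labels. Classical gaps between the sample complexities of efficient and inefficient learners go back to [DGR99].

The closest work on the binary case is that of Chailloux and Tillich [CT23], following [CLZ22]. They decode linear codes from pure qubit labels by unambiguous discrimination, and reduce such problems to one another by partial discrimination. The exact simulation in Remark 4.2 is essentially contained in the theory of maximum-confidence measurements and Hilbert's projective metric [CAB+06, RKW11]. Theorem 4.1 adds a bound that is uniform over the states. Our binary joint learner concentrates many qubits into one mode, an idea familiar from local asymptotic normality [GK06].

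Our pure multiclass labels are the phase qubits of the hidden shift problem. For constant prime-power $q$ and uniform instances, separate measurements lead to linear disequations that can be solved in polynomial time [FIM+03, Iva08]. Our joint learner adapts the sieve of [Kup05, BN18] to arbitrary distributions. The main new ingredient is the hardness proof for separate measurements. The classical variables it uses are hidden-variable models for a qubit, in the spirit of [KS67].

### 1.4. Structure of the Paper

Section 2 fixes notation and assumptions. Section 3 defines the learners and the two problems. Section 4 proves the upper bounds and Section 5 the lower bounds. Three technical lemmas are proved in Appendix A.

## 2. Preliminaries

### 2.1. Basics of Quantum Information and Computation

A POVM is a finite family of positive semidefinite matrices $E_j$ with $\sum_jE_j=\mathbb 1$. On a state $\rho$ it gives outcome $j$ with probability $\operatorname{tr}[E_j\rho]$. We write $H=H_+-H_-$ for the decomposition of a Hermitian matrix into its positive and negative parts. The trace distance is $\frac12\|\rho-\sigma\|_1$, and $|b|$ is the Hamming weight of a bit string $b$.

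The numbers handled by our reductions lie in number fields of bounded degree, so arithmetic and comparisons take polynomial time. We ignore the exponentially small errors caused by sampling with fair coins and by approximating gates.

### 2.2. Basics of Learning Parity with Noise

An LPN sample with secret $s\in\mathbb F_2^n$ and noise rate $\eta$ is a pair $(a,\langle a,s\rangle+e)$, where $a$ is uniform and $e$ is an independent Bernoulli$(\eta)$ bit. The secret is drawn uniformly, once for all samples.

We say that *LPN is hard at rate $\eta$* if no quantum polynomial-time algorithm distinguishes polynomially many such classical samples from uniform ones with constant advantage for all large $n$. Constant rates [BFKL93] and the rate $n^{-1/2}$ [Ale03] are standard choices. Hardness at one rate implies hardness at larger rates, because noise can be added.

## 3. Time-Bounded Classification with Classical Instances and Quantum Labels

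The learner knows the density matrices $\sigma_a$, $a\in\mathcal Y$, and a class $\mathcal F\subseteq\mathcal Y^{\mathcal X}$. It receives independent examples $(x,\sigma_{f(x)})$ with $x\sim\mu$. An $(\varepsilon,\delta)$-learner must, for every $\mu$ and every $f\in\mathcal F$, output with probability at least $1-\delta$ a hypothesis $h$ with
$$\operatorname{err}(h):=\mu[h\ne f]\le\varepsilon .$$
For two labels, the risk of [Car21] is $\frac12\|\sigma_0-\sigma_1\|_1\operatorname{err}(h)$.

A learner *solves* a family of problems if it is a $(\frac1{10},\frac1{10})$-learner for all sufficiently large sizes. A polynomial-time learner must output a classical description of $h$ that can be evaluated in polynomial time.

**Definition 3.1.** A *joint learner* is any quantum algorithm acting on the examples. A *single-copy learner* first receives all instances. It then repeatedly selects an unmeasured label, writes down a POVM as a list of matrices with entries in $\mathbb Q(\mathrm i)$, and receives the outcome. It may run arbitrary quantum computations on its classical data.

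The semi-classical strategies of [Car21] are single-copy learners. We will study the following two problems.

**Example 3.2 (the problem $\mathsf{Code}_D$).** Fix an integer $D\ge3$. Let $R$ be the least power of $4$ with $R\ge n^D$, and put $\kappa=1/R$. The labels are
$$\sigma_b=\frac1{1+\kappa}\begin{pmatrix}1&(-1)^b\sqrt\kappa/2\\(-1)^b\sqrt\kappa/2&\kappa\end{pmatrix},\qquad b\in\{0,1\}.$$
The learner is given a matrix $A\in\mathbb F_2^{R\times n}$ with rows $A_u$. The instance space is $\{1,\dots,R\}$, and the concepts are $u\mapsto\langle A_u,s\rangle$ for $s\in\mathbb F_2^n$.

**Example 3.3 (the problem $\mathsf{Lin}_q(p)$).** Fix $q=2^\ell$ and let $0\le p\le\frac12$. The labels are
$$\sigma_a=(1-p)|\psi_a\rangle\langle\psi_a|+p\,\frac{\mathbb 1}2,\qquad|\psi_a\rangle=\frac{|0\rangle+\mathrm e^{2\pi\mathrm ia/q}|1\rangle}{\sqrt2},\qquad a\in\mathbb Z_q.$$
The instance space is $\mathbb Z_q^N$, and the concepts are $x\mapsto\langle w,x\rangle$ for $w\in\mathbb Z_q^N$.

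In statements about these problems, implied constants may depend on $D$ and $q$. Without a time bound, separate measurements work well for both.

**Lemma 3.4.** *Single-copy learners with unbounded time solve $\mathsf{Code}_D$ from $O(n^{D+1})$ examples and $\mathsf{Lin}_q(p)$ from $O(N)$ examples.*

**Proof.** Let $v_a\in\mathbb R^2$ contain the expectations of the Pauli matrices $X$ and $Y$ in $\sigma_a$. In either problem, all $v_a$ have the same length $r$. Measure $X$ or $Y$ at random, and let $z$ be twice the outcome times the corresponding coordinate vector. Then $\mathbb E[z\mid x]=v_{f(x)}$.

Give $h$ the score $\langle z,v_{h(x)}\rangle/r\in[-2,2]$. The expected score of $f$ exceeds that of $h$ by at least $g\operatorname{err}(h)$, where $g=\min_{a\ne a'}\|v_a-v_{a'}\|^2/(2r)$. By Hoeffding's inequality and a union bound, maximizing the empirical score succeeds with $O(g^{-2}\log(2|\mathcal F|))$ examples. Finally, $g=\Theta(\sqrt\kappa)$ in the first problem and $g=\Theta(1)$ in the second. $\square$

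## 4. Sample Complexity Upper Bounds

### 4.1. The Binary Case

**Theorem 4.1.** *Let $\sigma_0\ne\sigma_1$ be finite-dimensional states, $m\in\mathbb N$ and $\zeta\in(0,1)$. There are a POVM $\{E_0,E_1,E_\perp\}$, states $\omega_0,\omega_1$ and a number*
$$M=O\!\left(\frac{m\,(m+\log(1/\zeta))}{\zeta}\right),$$
*with a universal implied constant, such that the following holds for every distribution on $\mathcal X\times\{\sigma_0,\sigma_1\}$. Measure $M$ examples, keep the first $m$ with outcome $y\ne\perp$, and give each the new label $\omega_y$. The result is within trace distance $\zeta$ of $m$ fresh examples.*

*Hence a joint $(\varepsilon,\delta)$-learner with $m$ examples yields a single-copy $(\varepsilon,\delta+\zeta)$-learner with $M$ examples. For density matrices given with entries in $\mathbb Q(\mathrm i)$, the time overhead is polynomial in $m$, $1/\zeta$ and their description length.*

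**Proof.** Put $\xi=\zeta/(6m)$, $\tau(u)=(1-u)\sigma_0+u\sigma_1$ and $\nu(u)=\operatorname{tr}[\tau(u)_-]$. The function $\nu$ is convex and $2$-Lipschitz. It vanishes on $[0,1]$ and is at least $\frac{|u|}2\|\sigma_0-\sigma_1\|_1-1$.

Choose $u_0<0$ and $u_1>1$ with $\nu(u_y)\in[2\xi,3\xi]$, and write $\tau_y=\tau(u_y)$. Scaling down the projector onto the negative part of $\tau_y$ gives $0\le P_y\le\mathbb 1$ with $\operatorname{tr}[P_y\tau_y]=-\xi$.

Let $F_y=P_{1-y}+\xi\mathbb 1$. The affine function $u\mapsto\operatorname{tr}[F_y\tau(u)]$ vanishes at $u_{1-y}$ and is at least $\xi$ on $[0,1]$. It is therefore at least $\xi$ at $u_y$. Thus
$$E_y:=\frac{\xi F_y}{4\operatorname{tr}[F_y\tau_y]}$$
satisfies $0\le E_y\le\mathbb 1/2$, and $E_\perp=\mathbb 1-E_0-E_1$ completes a POVM. By construction, $\operatorname{tr}[E_y\tau_{y'}]=\frac\xi4\delta_{yy'}$.

Write $\sigma_b=\sum_yW(y|b)\tau_y$ as a convex combination. Then $\operatorname{tr}[E_y\sigma_b]=\frac\xi4W(y|b)$. An example is therefore kept with probability $\xi/4$, whatever its instance and label, and a kept outcome has law $W(\cdot|b)$.

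Let $\omega_y$ be the normalized positive part of $\tau_y$. Since $\frac12\|\omega_y-\tau_y\|_1=\nu(u_y)\le3\xi$, each new example is within $3\xi$ of a true one. The total error is at most $\zeta/2$. If $M\xi/4\ge2m+8\ln(2/\zeta)$, Chernoff's bound shows that fewer than $m$ examples are kept with probability at most $\zeta/2$.

The points $u_y$ can be found by bisection. Because $\nu(u_y)\ge2\xi$, an approximate diagonalization suffices to find $P_y$. Both steps, and the preparation of $\omega_y$, take polynomial time. $\square$

**Remark 4.2.** For a fixed pair of labels the overhead is a constant. Take $u_0\le0$ and $u_1\ge1$ to be the extreme parameters with $\tau(u)\ge0$, and let $F_y$ project onto $\ker\tau_{1-y}$. Then $\operatorname{tr}[F_y\tau_y]>0$, since otherwise the segment of states could be extended. With $\xi=\min_y\operatorname{tr}[F_y\tau_y]$ and $\omega_y=\tau_y$, the construction reproduces examples exactly.

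**Remark 4.3.** The simulation has no analogue for three labels, by an argument in the spirit of [PW91]. Take the three real pure qubit states with Bloch vectors $v_a$ at mutual angles $2\pi/3$. Let $f$ be uniformly random and let $\mu$ be uniform on a set so large that repeated instances are negligible.

Project two labels onto $(|00\rangle+|11\rangle)/\sqrt2$. Score $\mathbb 1_{f(x)=f(x')}-\frac12$ if this succeeds and $x\ne x'$, and score $0$ otherwise. The projection succeeds with probability $1/2$ for equal labels and $1/8$ for different ones, so true examples have expected score $1/24$.

Given any single-copy record, however, the values of $f$ are independent, with laws of the form $(1+r\cdot v_a)/3$ for $\|r\|\le1$. Two of them agree with probability $\frac13+\frac16r\cdot r'\le\frac12$. Simulated examples thus have expected score at most $0$, however many labels were measured.

We next give the joint learner for Example 3.2. It uses repeated instances to suppress noise. Put $T=30n$ and $a=\sqrt{T\kappa}/2$. On $T$ qubits, let $|\chi_0\rangle=|0\cdots0\rangle$, and let $|\chi_1\rangle$ be the uniform superposition of the strings of weight one. Define
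$$E_y=\tfrac12|\phi_y\rangle\langle\phi_y|,\qquad|\phi_y\rangle=a|\chi_0\rangle+(-1)^y|\chi_1\rangle,\qquad y\in\{0,1\}.$$
For large $n$ we have $T\kappa\le1/2$, so $E_0+E_1\le\mathbb 1$. The remaining outcome is called inconclusive. This measurement is efficient, because $T-1$ two-qubit rotations fix $|\chi_0\rangle$ and map $|\chi_1\rangle$ to $|10\cdots0\rangle$.

> **Block strategy**
> 1. For each instance $u$, split its labels into blocks of $T$ and discard the remainder.
> 2. Measure each block. A conclusive outcome $y$ gives the equation $\langle A_u,\hat s\rangle=y$.
> 3. Without looking at right-hand sides, select a maximal set of equations with linearly independent left-hand sides. Output a solution $\hat s$.

**Theorem 4.4.** *For large $n$, the block strategy is a joint $(\varepsilon,\frac1{20})$-learner for $\mathsf{Code}_D$. It uses $m=\lceil4TR/\varepsilon\rceil=O(n^{D+1}/\varepsilon)$ examples and polynomial time.*

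**Proof.** The compression of $\sigma_b^{\otimes T}$ to the span of $|\chi_0\rangle$ and $|\chi_1\rangle$ is
$$\frac1{(1+\kappa)^T}\begin{pmatrix}1&(-1)^ba\\(-1)^ba&a^2+3\kappa/4\end{pmatrix}.$$
Consequently,
$$\operatorname{tr}[E_y\sigma_b^{\otimes T}]=\frac{\kappa}{2(1+\kappa)^T}\left(T\,\delta_{yb}+\frac34\right).$$
A block is conclusive with probability at least $T\kappa/4$, and a conclusive outcome is wrong with probability less than $1/T$. The selected equations are therefore all correct except with probability $n/T=1/30$. In that case $\hat s+s$ is orthogonal to $A_u$ for every conclusive block.

Fix $\Delta\in\mathbb F_2^n$ such that $\{u:\langle A_u,\Delta\rangle=1\}$ has mass greater than $\varepsilon$. Except with probability $\mathrm e^{-TR/2}$, this set receives at least $2TR$ examples, and hence at least $R$ blocks. All of these are inconclusive with probability at most $\mathrm e^{-RT\kappa/4}=\mathrm e^{-7.5n}$. A union bound over $\Delta$ finishes the proof. $\square$

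### 4.2. The Multiclass Case

We describe the learner for $p=0$ and then account for noise. It maintains generators of a subgroup $U\le\mathbb Z_q^N$, initially $\{0\}$, together with the values of $f$ on them. A *token* is a vector $y\notin U$ together with a qubit in the state $|\psi_{f(y)}\rangle$.

Applying a CNOT to $|\psi_a\rangle|\psi_{a'}\rangle$ and measuring the target leaves $|\psi_{a\pm a'}\rangle$, with a known and uniformly random sign [Kup05]. Put
$$B=30(N\ell+1)(2N+2)^{\ell-1},\qquad L=\lceil\varepsilon^{-1}\ln(30B)\rceil.$$
The procedure $\mathrm{Get}(j)$ below produces a token with $y\in2^j\mathbb Z_q^N$.

> **Sieve strategy**
> 1. $\mathrm{Get}(0)$ draws examples until an instance lies outside $U$, and returns that example. If $L$ consecutive instances lie in $U$, the learner halts and outputs a linear function with the recorded values on $U$.
> 2. $\mathrm{Get}(j+1)$ obtains tokens $y_1,\dots,y_{N+1}$ from $\mathrm{Get}(j)$. Linear algebra over $\mathbb F_2$ gives a nonempty $S$ with $\sum_{i\in S}y_i\in2^{j+1}\mathbb Z_q^N$. Combining these qubits gives one for $y=\sum_{i\in S}\pm y_i$. If $y\notin U$, it is returned. Otherwise the attempt is repeated.
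> 3. A *round* runs $\mathrm{Get}(\ell-1)$ until any call produces a token with $2y\in U$. Then $2f(y)$ is known, so the qubit is in one of two orthogonal states. Measure it, add $y$ and $f(y)$ to the record, discard the other tokens, and start a new round.
> 4. Abort if more than $B$ calls to $\mathrm{Get}(0)$ are requested.

**Theorem 4.5.** *Let $0\le p\le N^{-\ell-1}$. For large $N$, the sieve strategy is a joint $(\varepsilon,\frac1{10})$-learner for $\mathsf{Lin}_q(p)$. It uses $O(N^\ell\log N/\varepsilon)$ examples and polynomial time.*

**Proof.** First let $p=0$. Changing a sign in step 2 changes $y$ by $2y_i\in2^{j+1}\mathbb Z_q^N$, so $y$ has the required divisibility. In particular, tokens of level $\ell-1$ satisfy $2y=0$ and end the round.

While a round continues, its tokens satisfy $2y_i\notin U$. If $|S|\ge2$, at most one of the two choices of the last sign gives $y\in U$. If $|S|=1$, then $y\notin U$ already. Each attempt thus succeeds with conditional probability at least $1/2$. By induction, $\mathrm{Get}(j)$ makes at most $(2N+2)^j$ calls to $\mathrm{Get}(0)$ in expectation.

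Every completed round at least doubles $|U|$, so at most $N\ell+1$ rounds start. By Markov's inequality, the learner aborts with probability at most $1/30$. It halts while $\mu(U)<1-\varepsilon$ with probability at most $B(1-\varepsilon)^L\le1/30$. Otherwise its output agrees with $f$ on $U$ and has error at most $\varepsilon$.

For $p>0$, each label is replaced by the maximally mixed state independently with probability $p$. At most $B$ labels are ever touched, so the failure probability grows by at most $Bp=O(1/N)$. At most $BL$ examples are drawn, and the remaining work is linear algebra over $\mathbb Z_q$. $\square$

## 5. Sample Complexity Lower Bounds

Both lower bounds replace the labels by classical data. We say that a classical channel $W(\lambda|b)$ *covers* a family of states $\rho_b$ if, given any POVM $\{E_j\}$, one can compute in polynomial time numbers $\alpha_{j\lambda},\beta_j\ge0$ such that
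$$\operatorname{tr}[E_j\rho_b]=\beta_j+\sum_\lambda\alpha_{j\lambda}W(\lambda|b)\quad\text{for all }j,b,\qquad\sum_j\alpha_{j\lambda}\le1\quad\text{for all }\lambda.\tag{5.1}$$

**Lemma 5.1.** *If $W$ covers the states $\rho_b$, a single-copy learner with labels $\rho_{b_1},\dots,\rho_{b_m}$ can be simulated with polynomial overhead from its instances and independent samples $\lambda_i\sim W(\cdot|b_i)$.*

**Proof.** Given a POVM and $\lambda$, output $j$ with probability $\alpha_{j\lambda}$. With the remaining probability, draw $j$ proportionally to $\beta_j$. Summing (5.1) over $j$ shows that, for every $b$, the second case has probability $\sum_j\beta_j$. So the outcome has the correct law. Each $\lambda_i$ is used once, so the argument also applies to adaptively chosen measurements. $\square$

### 5.1. The Binary Case

Write $R=4^{I+2}$. Put $r_i=4^{i+1}\kappa$ for $1\le i<I$ and $r_I=1-\sum_{i<I}r_i\ge11/12$. Define
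$$W(i,z|b)=\frac{r_i}2\left(1+(-1)^bz\,2^{-i}\right),\qquad1\le i\le I,\quad z=\pm1.$$
This channel reports the label with a random, known bias $2^{-i}$. Its mean squared bias is
$$v:=\sum_ir_i4^{-i}\le(4I+16)\kappa=O(n^{-D}\log n).$$

**Lemma 5.2.** *The channel $W$ covers the labels of $\mathsf{Code}_D$.*

The proof sorts the outcomes of a POVM by their bias; see Appendix A.

**Theorem 5.3.** *Let $D\ge3$ and $K=3^{2D+2}$. If LPN is hard at the constant rate $\eta=1/(K+1)$, no polynomial-time single-copy learner solves $\mathsf{Code}_D$ from $O(n^{2D-1})$ examples.*

**Proof.** Suppose such a learner exists, and let $\mu$ be uniform. With probability $1-o(1)$, every instance $u$ occurs $T_u=O(n^{D-1})$ times. Condition on instances with this property. By Lemmas 5.1 and 5.2, we can run the learner if we have, for each $u$, a record with law $P_{f(u)}$, where $P_b=W(\cdot|b)^{\otimes T_u}$.

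*Records rarely give strong evidence.* For one output $\lambda=(i,z)$, put $Z=\ln\frac{W(\lambda|0)}{W(\lambda|1)}$. Then $|Z|\le\min\{\ln3,\,3\cdot2^{-i}\}$. Under either label, $|\mathbb EZ|\le3v$ and $\mathbb EZ^2\le9v$.

For $\theta=\pm\frac12\log_3n$ we have $\mathrm e^{\theta Z}\le1+\theta Z+\sqrt n\,\theta^2Z^2$. Since $T_uv=O(\log n/n)$, under either label
$$\mathbb E\left[(P_0/P_1)^\theta\right]\le\exp\!\big(O(n^{-1/2}\log^3n)\big)=1+o(1).$$
By Markov's inequality, the ratio $P_0/P_1$ lies outside $[1/K,K]$ with probability $O(K^{-|\theta|})=O(n^{-D-1})$. Also, the relative entropy between $P_0$ and $P_1$ is at most $3T_uv$, so Pinsker's inequality gives $\|P_0-P_1\|_1=o(1)$.

*A record can be generated from one noisy bit.* Define signed measures of total mass one by
$$\tilde P_y=\frac{KP_y-P_{1-y}}{K-1}.\qquad\text{Then}\qquad(1-\eta)\tilde P_b+\eta\tilde P_{1-b}=P_b.\tag{5.2}$$
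By the previous step, $\tilde P_y$ has negative mass $O(n^{-D-1})$. Let $Q_y$ be its normalized positive part. Then
$$\|Q_y-\tilde P_y\|_1=O(n^{-D-1}),\qquad\|Q_0-Q_1\|_1=o(1).$$
To sample $Q_y$, draw $\omega\sim P_y$ and accept it with probability $\max\{0,1-P_{1-y}(\omega)/(KP_y(\omega))\}$. Each attempt succeeds with probability at least $1-1/K$.

*The distinguisher.* Given samples $(A_u,y_u)$ for $1\le u\le R$, draw the instances, draw the record of each $u$ from $Q_{y_u}$, and run the learner with matrix $A$. Cut it off at its time bound, using a default output if necessary. Choose $u$ uniformly and accept if $h(u)=y_u$.

For LPN samples, (5.2) shows that, given $A$ and $s$, the simulation has total variation error $O(Rn^{-D-1})=o(1)$. Hence $h(u)=\langle A_u,s\rangle$ with probability at least $0.81-o(1)$, and we accept with probability at least $0.81-\eta-o(1)$.

For uniform samples, the learner's view depends on $y_u$ only through one draw from $Q_{y_u}$. We therefore accept with probability at most $1/2+o(1)$. This contradicts the hardness of LPN. $\square$

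Since $(2D-1)/(D+1)\to2$, Theorems 4.4 and 5.3 show that the exponent in Theorem 4.1 is optimal. If LPN is hard at every constant rate, then for no $c<2$ can every polynomial-time joint learner with $m$ examples be replaced by a polynomial-time single-copy learner with $O(m^c)$ examples.

### 5.2. The Multiclass Case

Let $\ell\ge12$, let $\gamma\in(0,1)$ be rational, and put
$$k=q/2^{12},\qquad t=64k=q/64,\qquad\eta=n^{-\gamma}.$$
The hard instances will have labels $\sigma_{|b|}$, where $b\in\mathbb F_2^t$ consists of $t$ parities of the LPN secret. In the standard basis, at most $k$ noise bits change the weight by at most $k$. We need a second basis with the opposite behaviour.

**Lemma 5.4.** *For every $c\in\mathbb F_2^t$ there is an invertible matrix $V_{c,1}\in\mathbb F_2^{t\times t}$ such that*
$$\big||c+V_{c,1}e|-|c|\big|>k\qquad\text{whenever }1\le|e|\le k.$$

Fix these constantly many matrices, and let $V_{c,0}$ be the identity. Let $e$ consist of $t$ independent Bernoulli$(\eta)$ bits. For $\lambda=(c,i)\in\mathbb F_2^t\times\{0,1\}$, define
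$$\Lambda_\lambda(b)=\Pr[V_{c,i}\,e=b+c],\qquad W(\lambda|b)=\frac{\Lambda_\lambda(b)}{\sum_{\lambda'}\Lambda_{\lambda'}(b)}.\tag{5.3}$$

**Lemma 5.5.** *If $p\ge\eta^k$ and $n$ is large, the channel (5.3) covers the states $\sigma_{|b|}$, $b\in\mathbb F_2^t$, of $\mathsf{Lin}_q(p)$.*

Both lemmas are proved in Appendix A.

**Theorem 5.6.** *Assume that LPN is hard at rate $n^{-\gamma}$. Let $q=2^\ell$ with $\ell\ge12$, and put $\Gamma=\gamma q/(2^{12}\ell)$.*

1. *If $\Gamma\ge\ell+1$, no polynomial-time single-copy learner solves $\mathsf{Lin}_q(N^{-\ell-1})$.*
2. *No polynomial-time single-copy learner solves $\mathsf{Lin}_q(0)$ from at most $N^\Gamma/10$ examples.*

The condition in part 1 holds for all sufficiently large $q$. For $\gamma=1/2$, one can take $q=2^{22}$. We have not optimized constants.

**Proof.** Suppose such a learner exists, and take $N=n^\ell$, so that $\eta^k=N^{-\Gamma}$. In part 1 we have $p\ge\eta^k$. In part 2, we run the learner on labels with $p=\eta^k$, which changes its success probability by at most $1/10$. In both cases Lemma 5.5 applies, and the learner achieves error at most $1/10$ with probability at least $0.8$.

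*Weights of parities are linear modulo $q$.* For $a,s\in\{0,1\}^n$, the following identity holds over the integers:
$$\langle a,s\rangle\bmod2=\frac{1-\prod_i(1-2a_is_i)}2=\sum_{S\ne\emptyset}(-2)^{|S|-1}\prod_{i\in S}a_is_i.$$
Modulo $q$, only sets with $|S|\le\ell$ contribute, and there are at most $N$ of them. Index coordinates by these sets, pad with zeros, and put
$$w_S=\prod_{i\in S}s_i,\qquad\varphi(a)_S=(-2)^{|S|-1}\prod_{i\in S}a_i.$$
For $X\in\mathbb F_2^{t\times n}$ with rows $X_j$, let $\Phi(X)=\sum_j\varphi(X_j)\in\mathbb Z_q^N$. Then
$$\langle w,\Phi(X)\rangle=|Xs|\pmod q.\tag{5.4}$$

*Generating examples.* Take $t$ fresh samples, written as $(Y,y)\in\mathbb F_2^{t\times n}\times\mathbb F_2^t$, and choose $\lambda=(c,i)$ uniformly. If $V_{c,i}\,y=c$, return $X=V_{c,i}Y$ and $\lambda$. Otherwise start again.

Suppose $y=Ys+e$. We may assume $s\ne0$, so $y$ is uniform and each attempt succeeds with the constant probability $2^{-t}$. Since $V_{c,i}$ is invertible, the returned pair has law
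$$\Pr[X,\lambda]=2^{-tn-1}\Lambda_\lambda(Xs).$$
Conditional on $X$, the variable $\lambda$ thus has law $W(\cdot|Xs)$. The same formula gives $\Pr[c=Xs]=(1-\eta)^t=1-o(1)$.

*The distinguisher.* Generate one pair $(X,\lambda)$ for each example. Give the learner the instances $\Phi(X)$, and answer its measurements using Lemmas 5.1 and 5.5. Cut it off at its time bound as before. Then generate one more pair and accept if $h(\Phi(X))\equiv|c|\pmod2$.

For LPN samples, (5.4) shows that this is an exact simulation of learning $x\mapsto\langle w,x\rangle$ under the law of $\Phi(X)$. We therefore accept with probability at least $0.8\cdot0.9-o(1)$.

For uniform samples, the last $c$ is uniform and independent of $X$ and $h$, so we accept with probability $1/2$. This contradicts the hardness of LPN. $\square$

## 6. Conclusion and Outlook

With two known labels, separate measurements followed by quantum post-processing preserve polynomial-time learnability at a quadratic cost in examples. Under the stated LPN assumptions, the exponent cannot be lowered, and polynomial-time learnability itself can be lost with a large constant number of one-qubit labels.

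Three questions remain open:

- Do three labels suffice for a superpolynomial gap? Remark 4.3 only rules out a general simulation.
- Does LPN imply a superpolynomial gap for a label set that is independent of the problem size?
- Do the lower bounds extend to learners that return to a partially measured label, or that specify measurements with exponentially many outcomes by circuits?

## Appendix A. Proofs

**Proof of Lemma 5.2.** Discard zero effects, and write $\operatorname{tr}[E_j\sigma_b]=\pi_j+(-1)^bd_j$ with
$$\pi_j=\frac{(E_j)_{00}+\kappa(E_j)_{11}}{1+\kappa},\qquad d_j=\frac{\sqrt\kappa\,\operatorname{Re}(E_j)_{01}}{1+\kappa}.$$
Positivity gives $|(E_j)_{01}|^2\le(E_j)_{00}(E_j)_{11}$. Hence $|d_j|\le\pi_j/2$ and $d_j^2/\pi_j\le\kappa(E_j)_{11}$. Summing over $j$ and applying Cauchy–Schwarz,
$$\sum_j\frac{d_j^2}{\pi_j}\le\kappa,\qquad\sum_j|d_j|\le\sqrt\kappa.$$

For each $j$, let $i$ be the largest element of $\{1,\dots,I\}$ with $2^i|d_j|\le\pi_j$. Let $z$ be the sign of $d_j$, chosen arbitrarily if $d_j=0$. Then
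$$\pi_j+(-1)^bd_j=\big(\pi_j-2^i|d_j|\big)+\frac{2^{i+1}|d_j|}{r_i}\,W(i,z|b).$$
This has the form (5.1), with nonnegative coefficients. It remains to bound their sums.

If $i<I$, maximality gives $\pi_j<2^{i+1}|d_j|$, so $2^{i+1}|d_j|\le4^{i+1}d_j^2/\pi_j$. The coefficients at level $i$ therefore sum to at most $4^{i+1}\kappa/r_i=1$. At level $I$ they sum to at most $2^{I+1}\sqrt\kappa/r_I=1/(2r_I)\le1$. $\blacksquare$

**Proof of Lemma 5.4.** Choose a set $J$ of $t/2=32k$ coordinates on which $c$ is constant. Let $G:\mathbb F_2^t\to\mathbb F_2^J$ be a uniformly random linear map. Its square block with columns in $J$ is invertible with probability greater than $1/4$.

For $e\ne0$, the vector $Ge$ is uniform. The probability that $|Ge|\le2k$ for some $e$ with $1\le|e|\le k$ is therefore at most
$$\binom{64k}{\le k}\binom{32k}{\le2k}2^{-32k}\le(64\mathrm e)^k(16\mathrm e)^{2k}2^{-32k}\le2^{-13k}.$$
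So some $G$ has an invertible block and satisfies $|Ge|>2k$ for all these $e$.

Let $V_{c,1}e$ equal $Ge$ on $J$ and $e$ outside $J$. This map is invertible. For $1\le|e|\le k$, adding $V_{c,1}e$ to $c$ changes the weight on $J$ by more than $2k$, because $c$ is constant there. It changes the weight outside $J$ by at most $k$. $\blacksquare$

**Proof of Lemma 5.5.** All implied constants depend only on $q$. We first record two properties of the channel. From (5.3),
$$W((c,i)|b)=\tfrac12\delta_{bc}+O(\eta).\tag{A.1}$$
Next, fix $z\in\{0,\dots,t\}$ and let $S=\{b:|b|=z\}$. Put $i(c)=0$ if $\big||c|-z\big|>k$, and $i(c)=1$ otherwise. If $c\notin S$ and $b\in S$, the solution of $V_{c,i(c)}\,e=b+c$ has $|e|>k$. This follows from the triangle inequality when $i(c)=0$, and from Lemma 5.4 when $i(c)=1$. Hence
$$W((c,i(c))|b)=O(\eta^{k+1})\qquad\text{for }b\in S,\ c\notin S.\tag{A.2}$$

Now let $E\ne0$ be an effect. Its Bloch representation gives
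$$g(a):=\frac{2\operatorname{tr}[E\sigma_a]}{\operatorname{tr}E}=1-r\cos\!\left(\frac{2\pi a}q-\vartheta\right)$$
for some $\vartheta$ and some $0\le r\le1-p$. On $\{0,\dots,t\}$, this function has three properties:

- It is at least $p$.
- It varies by at most $2\pi t/q<1/8$.
- It is smaller than $g_*:=1-\cos(\pi/q)$ for at most one $a$, since at most one angle $2\pi a/q$ is at circular distance less than $\pi/q$ from $\vartheta$.

Let $z$ minimize $g$ on $\{0,\dots,t\}$, and define $S$ and $i(c)$ for this $z$. Put
$$g_0=\max\{0,\,g(z)-\tfrac18\},\qquad\hat g(b)=g(|b|)-g_0.$$
Then $\hat g\le1/4$ everywhere and $\hat g\ge g_*$ outside $S$. On $S$, it equals the constant $\rho=\min\{g(z),1/8\}$, and $\rho\ge\eta^k$ for large $n$.

Consider the square matrix $H(b,c)=W((c,i(c))|b)$. By (A.1), it is invertible for large $n$, and
$$\alpha:=H^{-1}\hat g=2\hat g+O(\eta).$$
Thus $|\alpha_c|\le1$ for all $c$, and $\alpha_c>0$ for $c\notin S$.

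For the remaining entries, restrict the equation $H\alpha=\hat g$ to the rows in $S$. By (A.2) and $\eta^{k+1}\le\eta\rho$,
$$H_{S\times S}\,\alpha_S=\rho\,(1,\dots,1)^{\mathsf T}+O(\eta\rho).$$
Applying (A.1) to this block gives $\alpha_c=2\rho(1+O(\eta))>0$ for $c\in S$.

We have shown that
$$\operatorname{tr}[E\sigma_{|b|}]=\frac{\operatorname{tr}E}2\Big(g_0+\sum_c\alpha_c\,W((c,i(c))|b)\Big),\qquad g_0\ge0,\quad0\le\alpha_c\le1.$$
Apply this to every effect of a POVM. Since $\sum_j\operatorname{tr}E_j/2=1$, the coefficients satisfy (5.1). Computing them requires solving one linear system of constant size per effect. $\blacksquare$
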